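# One Bit per Reward Model: Theoretical Limits of Hack-Free Alignment

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward ensembles are a standard defense against reward hacking. When $n$ bounded reward models are independent and unbiased, aligning to their mean recovers gold-reward alignment as $n\to\infty$. We ask how far a *finite* ensemble can be optimized with no hacking at all. Call an alignment rule *hack-free* if its expected gold reward never falls below that of the base model. KL-regularized alignment to the ensemble mean, minimum, or variance-penalized mean fails this requirement for every ensemble size and KL penalty. We prove that, once averaged over the order of the ensemble, every hack-free rule stays within $n$ bits of KL divergence from the base model. A knockout tournament that uses a new reward model in each round is hack-free and shows that this limit is sharp. We then determine exactly how close hack-free rules can come to the gold reward–KL frontier. At a budget of $cn$ nats, the minimax distance converges to $\rho(c)$, the inverse of the capacity function of the binary symmetric channel. We also determine the limit for unrestricted rules. At high accuracy, removing hacking entirely costs a factor of four in ensemble size.

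## 1 Introduction

Language models are aligned by increasing a reward while limiting the KL divergence from a base model. The reward is a learned proxy, and optimizing it can lower the gold reward that it stands for (Gao et al., 2023). A common remedy is to train several reward models and optimize an aggregate of their scores (Coste et al., 2024; Eisenstein et al., 2024).

Monteiro Paes et al. (2026) characterize the optimal reward–KL frontier and give a guarantee for this remedy. If $r_1,\dots,r_n$ are bounded, i.i.d., and unbiased for the gold reward, then aligning to their mean approaches gold alignment at rate $O(n^{-1/2})$. For a given $n$, this guarantee still allows the aligned model to be worse than the base model, even on average. We keep their assumptions and ask:

> *How much of the reward–KL frontier can $n$ reward models reach if alignment must never do harm in expectation?*

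**A limit on KL divergence.** Such a guarantee is possible, but it restricts movement. Each reward model can at most double the probability of a response. This holds even when all the reward models agree and are exactly correct.

**A limit on reward.** Within this range, hack-free rules approach the frontier at the same rate as unrestricted rules, with a different constant. We compute the minimax distance exactly in both cases.

Our contributions are as follows.

- **One bit per reward model.** Every hack-free rule satisfies an exact identity that limits its KL divergence to $n\log 2$ (Theorem 1).
- **Aggregated scores are hackable.** For any of the usual aggregates, neither KL-regularized alignment nor best-of-$N$ with $N\ge3$ is hack-free (Proposition 1). For the mean with KL penalty $\lambda$, the loss can be of order $1/(n\lambda)$ (Proposition 2).
- **A hack-free rule near the frontier.** A tournament lies within $3/(2n\lambda)$ of the gold frontier in expectation, for every base model (Theorem 2).
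- **The exact price of hack-freeness.** Our main result gives the limiting minimax distance to the frontier, with and without the hack-free requirement, at every ratio of KL budget to ensemble size (Theorem 3).

## 2 Background

**Language model.** We fix a query and omit it from the notation. The base model $\pi_{\rm base}$ has full support on a finite response set $\mathcal Y$. We write $\pi[f]$ for the mean of $f$ under a policy $\pi$. Logarithms are natural.

**Reward models.** The reward models $r_1,\dots,r_n:\mathcal Y\to[0,1]$ are i.i.d. from an unknown law $P$, and the gold reward is $r^*(y)=\mathbb E\,r_1(y)$. The errors of one reward model may be arbitrarily dependent across responses. The symbol $\mathbb E$ averages over the ensemble. An *instance* is a triple $(\mathcal Y,\pi_{\rm base},P)$. A *rule* is a measurable map from $(\pi_{\rm base},r_1,\dots,r_n)$ to a policy $\hat\pi$. Any internal randomness is absorbed into that policy.

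**KL-regularized alignment.** The maximizer of $\pi[r]-\lambda\,\mathrm{KL}(\pi\|\pi_{\rm base})$ is $\pi_{r,\lambda}\propto\pi_{\rm base}e^{r/\lambda}$. The gold frontier is
$$F(\delta)=\max\{\pi[r^*]:\mathrm{KL}(\pi\|\pi_{\rm base})\le\delta\}.$$

**Reward ensembling.** Afrin and Shihab (2026) bound the regret of best-of-$N$ selection by an ensemble mean, allowing correlated members. Hahami et al. (2026) place the mean, worst-case, and uncertainty-weighted aggregates in one framework. Aouad et al. (2026) relate the useful KL budget to the number of preference comparisons in a Gaussian model. Skalse et al. (2022) show that a single nontrivial unhackable proxy must essentially order policies as the gold reward does. To our knowledge, the limits of rules that never do harm with a finite ensemble have not been studied.

**Improving rules and betting.** Our requirement is an $n$-sample, full-information form of *absolute expediency* (Lakshmivarahan and Thathachar, 1973; Börgers et al., 2004). We borrow two ideas from that literature: an improving rule must be unbiased when all options are equally good, and proportional imitation is improving (Cross, 1973; Schlag, 1998).

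The tournament update is also known. It is a variant of Prod (Cesa-Bianchi et al., 2007), for which Freeman et al. (2020) prove square-root regret. Dathathri et al. (2024) use such tournaments with random scores for watermarking. Our argument for Theorem 1 is related to the two-point argument that bounds an e-variable (Clerico, 2024), and channel capacity enters for the same reason as in Kelly (1956).

What we add are the limits over all rules, and a damped tournament that attains the exact minimax constant under a hard KL budget.

## 3 Fundamental Limits of Hack-Free Alignment

We first bound how far a hack-free rule can move and then give a rule that moves that far. All proofs are in Appendix B.

### 3.1 Information-Theoretic Limit

**Definition 1 (Hack-Free Rule).** A rule has *tolerance* $\tau\ge0$ if
$$\mathbb E\,\hat\pi[r^*]\ge\pi_{\rm base}[r^*]-\tau$$
on every instance. It is *hack-free* if it has tolerance $0$.

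This requirement is weaker than asking the expected gold reward to increase throughout optimization. Our impossibility results therefore cover that stronger requirement too.

Write $r^{+}=r$ and $r^{-}=1-r$. Let $\bar\pi$ be the average of $\hat\pi$ over the $n!$ orderings of the ensemble. The two rules have the same expected gold reward, and they coincide if $\hat\pi$ treats the reward models symmetrically.

**Theorem 1 (One Bit per Reward Model).** *If $\hat\pi$ is hack-free, then for all $r_1,\dots,r_n$,*
$$\frac1{2^n}\sum_{s\in\{+,-\}^n}\bar\pi(r_1^{s_1},\dots,r_n^{s_n})=\pi_{\rm base}.\tag{3.1}$$
*Consequently, on every input,*
$$\bar\pi\le2^n\pi_{\rm base}\qquad\text{and}\qquad\mathrm{KL}(\bar\pi\|\pi_{\rm base})\le n\log2 .$$
*If $\hat\pi$ has tolerance $\tau$, then on every instance and for every $A\subseteq\mathcal Y$,*
$$\mathbb E\,\hat\pi(A)\le e\,2^n\big(\pi_{\rm base}(A)+(n+1)\tau\big).\tag{3.2}$$

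Thus no hack-free rule can exceed, in expectation, the mean gold reward of the best $2^{-n}$ fraction of base responses. The same reasoning rules out the usual ways of using an ensemble.

**Proposition 1 (Aggregated Scores Are Hackable).** *Let $R(y)=f(r_1(y),\dots,r_n(y))$, where $f(1,\dots,1)\ne f(0,\dots,0)$. The rule $\pi_{R,\lambda}$ is not hack-free for any $\lambda>0$. Best-of-$N$ on $R$, with uniform tie-breaking, is not hack-free for any $N\ge3$.*

This includes pessimistic aggregates such as the minimum. For the mean $R_n=\frac1n\sum_i r_i$, we can quantify the failure.

**Proposition 2 (Loss of the Ensemble Mean).** *Let $b=\frac{n\lambda}{2}\log\cosh\frac1{2n\lambda}$. The rule $\pi_{R_n,\lambda}$ has no tolerance smaller than $\frac b2\tanh\frac b{2\lambda}$. For $n^{-1}\le\lambda\le n^{-1/2}$, this is at least a universal constant times $1/(n\lambda)$.*

### 3.2 Attaining the Limit with a Tournament

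Hacking can be avoided by using the reward models one after another.

**Definition 2 (Reward Tournament).** Fix $\eta\in[0,1]$. Draw $2^n$ independent responses from $\pi_{\rm base}$ and play a knockout tournament. In round $k$, response $y$ beats $y'$ with probability $\frac12+\frac\eta2(r_k(y)-r_k(y'))$.

Given the ensemble, the law $\pi_k$ of a survivor of round $k$ satisfies
$$\pi_0=\pi_{\rm base},\qquad\pi_k(y)=\pi_{k-1}(y)\big(1+\eta\,(r_k(y)-\pi_{k-1}[r_k])\big).\tag{3.3}$$

Let $\mathrm{kl}(u\|v)$ be the KL divergence between Bernoulli laws, and define
$$C(t)=\mathrm{kl}\Big(\frac{1+t}2\,\Big\|\,\frac12\Big),\qquad\rho(c)=\max\{t\in[0,1]:C(t)\le c\}.$$
Here $C(t)$ is the capacity of the binary symmetric channel with crossover probability $(1-t)/2$.

**Proposition 3 (The Tournament Is Hack-Free).** *Let $\mu_k=\pi_k[r^*]$.*

1. *$\mathbb E[\mu_k-\mu_{k-1}\mid r_1,\dots,r_{k-1}]=\eta\,\mathrm{Var}_{\pi_{k-1}}(r^*)\ge0$.*
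2. *For $\eta,x>0$, $\ \Pr(\min_k\mu_k\le\mu_0-x)\le e^{-8x/\eta}$.*
3. *If $\eta=\rho(\delta/n)$, then $\mathbb E\,\mu_n\ge F(\delta)-\rho(\delta/n)$.*

Part 1 is the classical improvement property of proportional imitation. Part 2 protects an individual ensemble through all rounds at once.

The tournament shows that Theorem 1 is sharp. Take $\eta=1$ and $r_1=\dots=r_n=\mathbf 1_A$, with $\pi_{\rm base}(A)=p$. Then $\pi_n(A)=1-(1-p)^{2^n}$, exactly as for best-of-$2^n$. The ratio $\pi_n(A)/p$ tends to $2^n$ as $p\to0$. At $p=n2^{-n}$, the KL divergence is at least $(1-e^{-n})\log(1/p)-\log2=n\log2-O(\log n)$.

With a smaller $\eta$, the tournament approximates gold alignment at a prescribed penalty.

**Theorem 2 (Hack-Free Convergence to Gold Alignment).** *For $\eta=\tanh\frac1{n\lambda}$, on every instance,*
$$\mathbb E\,\mathrm{KL}(\pi_n\|\pi_{r^*,\lambda})\le\frac3{2n\lambda^2}.$$
*Consequently,*
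$$\mathbb E\big[F(\mathrm{KL}(\pi_n\|\pi_{\rm base}))-\pi_n[r^*]\big]\le\frac3{2n\lambda},\qquad\mathbb E\,\big|\pi_n[r^*]-\pi_{r^*,\lambda}[r^*]\big|\le\frac1{\lambda\sqrt n}.$$

The last bound has the $n^{-1/2}$ rate of Monteiro Paes et al. (2026), whose proof gives a worst-case constant exponential in $1/\lambda$. Our proof adapts the standard change-of-measure analysis of Gibbs policies (Catoni, 2007; Xu and Raginsky, 2017) and also applies to the ensemble mean. The tournament achieves these bounds without the loss in Proposition 2.

## 4 The Price of Hack-Freeness on the Reward–KL Frontier

We now hold the rule to the same KL budget as the frontier and optimize over all rules.

**Definition 3 (Minimax Distance to the Frontier).** Let
$$G_n(\delta,\tau)=\inf_{\hat\pi}\ \sup_{\text{instances}}\ \big(F(\delta)-\mathbb E\,\hat\pi[r^*]\big),$$
where the infimum is over rules with tolerance $\tau$ that satisfy $\mathrm{KL}(\hat\pi\|\pi_{\rm base})\le\delta$ on every input.

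The value $\tau=0$ gives hack-free rules, and $\tau=1$ imposes no restriction beyond the budget. Define
$$V(c)=\max\{u-v:\ u,v\in[0,1],\ \mathrm{kl}(u\|v)\le c\},$$
the sharp form of Pinsker's bound (Vajda, 1970).

**Theorem 3 (Exact Limits of Ensemble Alignment).** *Fix $c>0$.*

1. *If $0\le\tau_n\le e^{-cn}$, and in particular for hack-free rules,*
$$\lim_{n\to\infty}G_n(cn,\tau_n)=\rho(c).$$
2. *If $\tau_n\in(0,1]$ and $\log(1/\tau_n)=o(n)$, and in particular for unrestricted rules,*
$$\lim_{n\to\infty}G_n(cn,\tau_n)=V(c).$$

**A factor of four.** As $c\to0$, we have $\rho(c)\sim\sqrt{2c}$ and $V(c)\sim\sqrt{c/2}$. At a large budget $\delta$, coming within a small $\varepsilon$ of the frontier therefore takes about $2\delta/\varepsilon^2$ reward models for a hack-free rule. An unrestricted rule needs about $\delta/(2\varepsilon^2)$.

**A threshold at one bit.** For $c\ge\log2$ we have $\rho(c)=1$, so no hack-free rule has a nontrivial limiting guarantee. For $c<\log2$, some hack-free rule does. Unrestricted rules have no such threshold, since $V(c)<1$ for every $c$.

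**Why the limits differ.** An unrestricted rule must distinguish a rare good response from lucky competitors, which is a test about a score in $[0,1]$. A hack-free rule must also allow for the possibility that typical responses received unlucky scores. Its test concerns a difference of scores in $[-1,1]$.

**The optimal rules.** With $\tau=1$, maximizing the ensemble mean is asymptotically optimal, and its upper bound is a standard PAC-Bayes argument (Catoni, 2007). Part 1 needs more than Proposition 3, because the plain tournament can exceed the KL budget. We slow the update on responses whose probability has already grown past a threshold. A suitable potential shows that this preserves the constant $\rho$. We then mix several thresholds and choose the mixture by a second, short tournament.

## 5 Final Discussion

**Conclusion.** A finite ensemble of bounded, unbiased reward models can eliminate expected harm, and each member supports one bit of KL divergence. Below that limit, the best worst-case distance to the gold frontier is given by the inverse capacity $\rho$.

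**Implications and Future Work.** Aggregating scores before optimizing gives up a guarantee that sequential use keeps. That guarantee also survives some systematic bias. If $\bar r=\mathbb E\,r_1$ differs from $r^*$, the increment in Proposition 3 becomes $\eta\,\mathrm{Cov}_{\pi_{k-1}}(\bar r,r^*)$. This is nonnegative whenever $\bar r$ is a nondecreasing function of $r^*$. We leave open the value of $\lim_n G_n(cn,e^{-tn})$ for $0<t<c$.

**Limitations.** Our sharp results assume independent, unbiased reward models with a known range, whereas real ensembles can share errors. Theorem 3 is asymptotic and worst-case, and its second part shows that the factor of four disappears under subexponential tolerances. We count reward models and ignore computation: Definition 2 uses $2^n$ samples, and the damped tournament uses exact expectations under the base model. We report no experiments.

## References

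- Afrin, F. and Shihab, I. F. (2026). Evaluator ensembles under reward hacking: Covariance geometry and finite-search guarantees. arXiv:2608.08002.
- Aouad, A., El Gadarri, A. and Farias, V. F. (2026). Revisiting scaling laws for reward optimization. arXiv:2609.38526.
- Börgers, T., Morales, A. J. and Sarin, R. (2004). Expedient and monotone learning rules. *Econometrica* 72.
- Catoni, O. (2007). *PAC-Bayesian Supervised Classification*. IMS.
- Cesa-Bianchi, N., Mansour, Y. and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning* 66.
- Clerico, E. (2024). On the optimality of coin-betting for mean estimation. arXiv:2412.02640.
- Coste, T., Anwar, U., Kirk, R. and Krueger, D. (2024). Reward model ensembles help mitigate overoptimization. *ICLR*.
- Cross, J. G. (1973). A stochastic learning model of economic behavior. *Quarterly Journal of Economics* 87.
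- Dathathri, S. et al. (2024). Scalable watermarking for identifying large language model outputs. *Nature* 634.
- Eisenstein, J. et al. (2024). Helping or herding? Reward model ensembles mitigate but do not eliminate reward hacking. *COLM*.
- Freeman, R., Pennock, D., Podimata, C. and Vaughan, J. W. (2020). No-regret and incentive-compatible online learning. *ICML*.
- Gao, L., Schulman, J. and Hilton, J. (2023). Scaling laws for reward model overoptimization. *ICML*.
- Hahami, E., Zimmermann, Y., Zhou, R. and Benarroch Jedlicki, J. (2026). A unifying lens on reward uncertainty in RLHF. arXiv:2606.09073.
- Kelly, J. L. (1956). A new interpretation of information rate. *Bell System Technical Journal* 35.
- Lakshmivarahan, S. and Thathachar, M. A. L. (1973). Absolutely expedient learning algorithms for stochastic automata. *IEEE Trans. Systems, Man, and Cybernetics* 3.
- Monteiro Paes, L., Mackraz, N., Theobald, B.-J. and Danieli, F. (2026). Theoretical limits of language model alignment. arXiv:2605.07105.
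- Schlag, K. H. (1998). Why imitate, and if so, how? *Journal of Economic Theory* 78.
- Skalse, J., Howe, N., Krasheninnikov, D. and Krueger, D. (2022). Defining and characterizing reward hacking. *NeurIPS*.
- Vajda, I. (1970). Note on discrimination information and variation. *IEEE Trans. Information Theory* 16.
- Xu, A. and Raginsky, M. (2017). Information-theoretic analysis of generalization capability of learning algorithms. *NeurIPS*.

---

# Supplementary Material

## A Preliminaries and Notation

We write $\pi_0=\pi_{\rm base}$. Besides Pinsker's inequality and the joint convexity of KL divergence, we use three standard facts.

- **Donsker–Varadhan.** $\pi[f]\le\mathrm{KL}(\pi\|\nu)+\log\nu[e^f]$.
- **Hoeffding's lemma.** If $X$ lies in an interval of length $\ell$, then $\log\mathbb E e^{\theta X}\le\theta\,\mathbb EX+\theta^2\ell^2/8$.
- **Ville's inequality.** A nonnegative supermartingale starting at $1$ reaches $K>0$ with probability at most $1/K$.

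By convexity of $\mathrm{kl}$, the functions $\rho$ and $V$ are concave. Both are nondecreasing, continuous, and zero at $0$.

For $\eta=\tanh a$ with $a>0$, direct calculation gives
$$C(\eta)=a\eta-\log\cosh a.\tag{A.1}$$
If $X\in\{-1,1\}$ has mean $D$, then $\mathbb Ee^{aX}=(1+\eta D)\cosh a$. Jensen's inequality and Hoeffding's lemma therefore give, for all $D\in[-1,1]$,
$$0\le\log(1+\eta D)-aD+\log\cosh a\le a^2/2.\tag{A.2}$$

## B Theoretical Results and Proofs

### B.1 Proofs for Section 3.1

Call a law $Q$ on reward functions *balanced* if its mean is constant on $\mathcal Y$.

**Lemma 1.** *If $\hat\pi$ has tolerance $\tau$ and $Q$ is balanced, then*
$$\mathbb E_Q\,\hat\pi(A)\le e\big(\pi_0(A)+(n+1)\tau\big)\quad\text{for every }A\subseteq\mathcal Y.$$
*If $\tau=0$, then $\mathbb E_Q\,\hat\pi=\pi_0$.*

*Proof.* Fix $t\in(0,1)$. Let $Q'$ return the function $1-\mathbf 1_A$ with probability $t$, and a draw from $Q$ otherwise. Its gold reward is a constant minus $t\mathbf 1_A$. The tolerance condition gives $\mathbb E_{Q'}\hat\pi(A)\le\pi_0(A)+\tau/t$. Since $Q'^{\otimes n}\ge(1-t)^nQ^{\otimes n}$,
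$$\mathbb E_Q\,\hat\pi(A)\le(1-t)^{-n}\big(\pi_0(A)+\tau/t\big).$$
Taking $t=1/(n+1)$ proves the first claim. If $\tau=0$, let $t\to0$ and apply the result to both $A$ and its complement. ∎

**Proof of Theorem 1.** The rule $\bar\pi$ is hack-free and symmetric. Fix $r_1,\dots,r_n$, and let $Q_i$ give mass $\frac12$ to each of $r_i^+$ and $r_i^-$. Every mixture of the $Q_i$ is balanced. By Lemma 1 and homogeneity,
$$\int(\bar\pi-\pi_0)\,d\Big(\sum_i t_iQ_i\Big)^{\otimes n}=0\qquad\text{for all }t_1,\dots,t_n>0 .$$
The left side is a polynomial in $t$, so all its coefficients vanish. By symmetry, the coefficient of $t_1\cdots t_n$ is $n!\int(\bar\pi-\pi_0)\,d(Q_1\otimes\dots\otimes Q_n)$. This proves (3.1). Keeping one term of (3.1) gives $\bar\pi\le2^n\pi_0$, and hence the KL bound.

For (3.2), let $Q$ be the equal mixture of the laws of $r$ and $1-r$, where $r\sim P$. It is balanced, and $P^{\otimes n}\le2^nQ^{\otimes n}$. Apply Lemma 1. ∎

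**Proof of Proposition 1.** Let $\mathcal Y=\{0,1\}$ and $\pi_0(1)=p$. Let $Q$ be uniform on the two functions $\mathbf 1_{\{0\}}$ and $\mathbf 1_{\{1\}}$, so it is balanced. Under $Q$, the variable $Z=R(1)-R(0)$ is symmetric about zero, takes finitely many values, and is nonzero with positive probability.

For $\pi_{R,\lambda}$, as $p\to0$,
$$\mathbb E_Q\,\hat\pi(1)/p\to\mathbb E\,e^{Z/\lambda}=\mathbb E\cosh(Z/\lambda)>1.$$
For best-of-$N$, the ratio $\hat\pi(1)/p$ tends to $N$, $1$, or $0$ according as $Z$ is positive, zero, or negative. Its mean tends to $1+(N/2-1)\Pr(Z\ne0)>1$. In both cases the conclusion of Lemma 1 for $\tau=0$ fails when $p$ is small. ∎

**Proof of Proposition 2.** Put $a=1/(n\lambda)$, so that $b=\frac1{2a}\log\cosh\frac a2\le\frac14$. Give response $0$ base probability $\frac12$ and deterministic reward $\frac12+b$. Give $L$ further responses probability $1/(2L)$ each, with independent fair bits as rewards.

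Response $0$ has tilted weight $\frac12e^{na/2+nab}$. As $L\to\infty$, the total tilted weight of the others converges in probability to
$$\tfrac12\big((1+e^a)/2\big)^n=\tfrac12e^{na/2+2nab}.$$
Their total probability therefore tends to $\frac12+\frac12\tanh\frac b{2\lambda}$. Their gold reward is lower by $b$, so the expected loss tends to $\frac b2\tanh\frac b{2\lambda}$.

In the stated range of $\lambda$ we have $a\le1$. Using $\log\cosh x\ge x^2/3$ on $[0,\frac12]$ gives $b\ge a/24$ and $b/(2\lambda)\ge1/48$. ∎

### B.2 Proofs for Section 3.2

We analyze a generalization of (3.3) that will also be used for Theorem 3. Fix $M\ge1$ and $\gamma\in[0,1]$, and set
$$h(w)=\max\{1,w/M\}^\gamma,\qquad g(w)=w/h(w).$$
The *damped tournament* is $\pi_k=w_k\pi_0$, where $w_0=1$ and
$$w_k=w_{k-1}+\eta\,g(w_{k-1})D_k,\qquad D_k=r_k-\frac{\pi_0[g(w_{k-1})\,r_k]}{\pi_0[g(w_{k-1})]}.$$
The centering keeps $\pi_0[w_k]=1$. By induction, every response has positive weight in the centering, so $|D_k|<1$ and $w_k>0$. For $\gamma=0$ we recover (3.3), whatever the value of $M$.

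**Lemma 2 (Damped Tournament).** *Run $m$ rounds with $\eta=\rho(s/m)$, where $s\ge0$.*

1. *$\mathbb E\,\pi_k[r^*]$ is nondecreasing in $k$.*
2. *If $\gamma>0$, then $w_m\le M(1+\gamma m)^{1/\gamma}$.*
3. *If $\nu\le M\pi_0$ is a fixed policy with $\mathrm{KL}(\nu\|\pi_0)\le s$, then $\mathbb E\,\pi_m[r^*]\ge\nu[r^*]-\rho(s/m)-\gamma$.*

*Proof.* **Part 1.** Condition on $r_1,\dots,r_{k-1}$. Write $g=g(w_{k-1})$ and $D^*=r^*-\pi_0[gr^*]/\pi_0[g]$. Since $D_k$ is linear in $r_k$, its conditional mean is $D^*$. Since $\pi_0[gD^*]=0$, the expected increment is
$$\eta\,\pi_0[gD^*r^*]=\eta\,\pi_0[g(D^*)^2]\ge0.\tag{B.1}$$

**Part 2.** As functions of $\log w$, both $\log g$ and $\log h$ are nondecreasing, with slopes at most $1$ and $\gamma$ respectively. Put $H=h(w_{k-1})$. Then $w_k\le w_{k-1}(1+1/H)$, so
$$h(w_k)\le H(1+1/H)^\gamma\le H+\gamma.$$
Hence $h(w_m)\le1+\gamma m$, which gives the claim.

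**Part 3.** The claim is trivial if $\eta=1$. It is also trivial if $\eta=0$, since then $\nu=\pi_0$. Otherwise write $\eta=\tanh a$, and define
$$\phi(w)=\int_1^w\frac{du}{g(u)},\qquad\psi(w)=\int_0^wh(u)\,du .$$
On $(0,M]$ we have $\phi(w)=\log w$ and $\psi(w)=w$. Everywhere, $\psi(w)\ge w$.

Fix $w>0$ and let $w(t)=w+t\,g(w)$ for $|t|<1$. The ratio $w(t)/w$ lies between $1$ and $1+t$. By the slope bounds, $g(w(t))/g(w)$ lies between $1$ and $1+t$, and $h(w(t))/h(w)$ lies between $1$ and $(1+t)^\gamma$. Thus, for $|x|<1$ of either sign,
$$\phi(w(x))-\phi(w)=\int_0^x\frac{g(w)}{g(w(t))}\,dt\ge\log(1+x),\tag{B.2}$$
$$\psi(w(x))-\psi(w)=w\int_0^x\frac{h(w(t))}{h(w)}\,dt\le w\,\frac{(1+x)^{1+\gamma}-1}{1+\gamma}\le w(x+\gamma x^2).\tag{B.3}$$
The last step uses $(1+x)^\gamma\le1+\gamma x$.

Let $z=\nu/\pi_0$ and $\kappa=a/\eta\ge1$. Define the potential
$$\Psi_k=\pi_0\big[z\,\phi(w_k)-\kappa\,\psi(w_k)\big].$$
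Apply (B.2) and (B.3) with $x=\eta D_k$, followed by (A.2). The centering term of $D_k$ cancels, leaving
$$\Psi_k-\Psi_{k-1}\ge a\big(\nu[r_k]-\pi_{k-1}[r_k]\big)-\log\cosh a-a\gamma\eta.\tag{B.4}$$

For $0<z\le M$, the function $w\mapsto z\phi(w)-\psi(w)$ has derivative $(z-w)/g(w)$. Its maximum is therefore $z\log z-z$. This upper bound also holds for $z=0$, with $0\log 0=0$. Since $\pi_0[\psi(w_m)]\ge1$,
$$\Psi_m\le\mathrm{KL}(\nu\|\pi_0)-1-(\kappa-1)\le s-\kappa=s+\Psi_0 .$$

Sum (B.4) and take expectations. Independence and Part 1 give $\mathbb E\,\pi_{k-1}[r_k]=\mathbb E\,\pi_{k-1}[r^*]\le\mathbb E\,\pi_m[r^*]$. Therefore
$$a\big(\nu[r^*]-\mathbb E\,\pi_m[r^*]\big)\le s/m+\log\cosh a+a\gamma\eta=a\eta(1+\gamma),$$
where the equality uses $s/m=C(\eta)$ and (A.1). Divide by $a$ and use $\eta\le1$. ∎

**Proof of Proposition 3.** Part 1 is (B.1) with $\gamma=0$. Part 3 is Lemma 2 with $\gamma=0$ and $M=1/\min_y\pi_0(y)$.

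For Part 2, condition on the past and put $\sigma^2=\mathrm{Var}_{\pi_{k-1}}(r^*)$. The increment is
$$X=\mu_k-\mu_{k-1}=\eta\,\pi_{k-1}[r_k(r^*-\mu_{k-1})].$$
It has mean $\eta\sigma^2$ and lies in an interval of length $\eta\,\pi_{k-1}[|r^*-\mu_{k-1}|]\le\eta\sigma$. Hoeffding's lemma gives $\mathbb Ee^{-8X/\eta}\le e^{-8\sigma^2+8\sigma^2}=1$. Thus $e^{-8(\mu_k-\mu_0)/\eta}$ is a supermartingale, and Ville's inequality finishes the proof. ∎

**Proof of Theorem 2.** Put $a=1/(n\lambda)$, $\pi^*=\pi_{r^*,\lambda}$, and $\xi=a\sum_k(r_k-r^*)$. By (3.3) and (A.2),
$$\pi_n\propto\pi^*e^{\xi+S}\quad\text{for a random function }S\text{ with }0\le S\le na^2/2.$$
Let $K=\mathrm{KL}(\pi_n\|\pi^*)$, which is bounded because $\mathcal Y$ is finite. By Jensen's inequality,
$$K=\pi_n[\xi+S]-\log\pi^*[e^{\xi+S}]\le\pi_n[\xi]-\pi^*[\xi]+na^2/2 .$$

We have $\mathbb E\,\pi^*[\xi]=0$. Donsker–Varadhan gives $2\pi_n[\xi]\le K+\log\pi^*[e^{2\xi}]$. Jensen's inequality and Hoeffding's lemma give $\mathbb E\log\pi^*[e^{2\xi}]\le na^2/2$. Hence $\mathbb EK\le\frac12\mathbb EK+\frac34na^2$, which is the first claim.

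Next, every policy $\pi$ satisfies
$$\pi[r^*]=\lambda\log\pi_0[e^{r^*/\lambda}]+\lambda\,\mathrm{KL}(\pi\|\pi_0)-\lambda\,\mathrm{KL}(\pi\|\pi^*).$$
So a policy whose KL divergence from $\pi_0$ is at most that of $\pi_n$ has gold reward at most $\pi_n[r^*]+\lambda K$. This proves the frontier bound. Finally, Pinsker's inequality gives $|\pi_n[r^*]-\pi^*[r^*]|\le\sqrt{K/2}$, and Jensen's inequality gives the last claim.

For the ensemble mean, the same proof applies with $S=0$. ∎

### B.3 Proofs for Section 4

The first lemma is the strong converse in Stein's lemma.

**Lemma 3.** *Let $P,Q$ have full support on a finite set, with $\mathrm{KL}(P\|Q)<c$. Let $q_n\in[0,1]$ be a possibly randomized function of $n$ i.i.d. samples. If $\mathbb E_Qq_n\le e^{-cn+o(n)}$, then $\mathbb E_Pq_n\to0$.*

*Proof.* Choose $c_1$ strictly between $\mathrm{KL}(P\|Q)$ and $c$. If $\Lambda$ is the likelihood ratio of the samples, then
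$$\mathbb E_Pq_n\le\Pr\nolimits_P(\Lambda>e^{c_1n})+e^{c_1n}\,\mathbb E_Qq_n.$$
The first term vanishes by the law of large numbers, and the second by assumption. ∎

**Lemma 4 (Selection).** *Let $\sigma_1,\dots,\sigma_L$ be policies computed from $r_1,\dots,r_m$, where $m<n$. Let $q$ be a fixed positive probability vector. Some rule outputs a mixture $\hat\pi$ of these policies with*
$$\mathbb E\,\hat\pi[r^*]\ge\sum_lq_l\,\mathbb E\,\sigma_l[r^*],\qquad\mathbb E\,\hat\pi[r^*]\ge\max_l\mathbb E\,\sigma_l[r^*]-\rho\Big(\frac{\log(1/\min_lq_l)}{n-m}\Big).$$

*Proof.* Condition on $r_1,\dots,r_m$. For $k>m$, the functions $l\mapsto\sigma_l[r_k]$ are i.i.d., take values in $[0,1]$, and have mean $l\mapsto\sigma_l[r^*]$. Run (3.3) on the indices, starting from $q$, and use the result as mixture weights. Apply Parts 1 and 3 of Proposition 3 with $\delta=\log(1/\min_lq_l)$, and take expectations. ∎

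**Proof of Theorem 3, Part 1.**

*Lower bound.* Let $\mathcal Y=\{0,1\}$ and $\pi_0(1)=e^{-cn}$. Let $P_t$ return $\mathbf 1_{\{1\}}$ with probability $(1+t)/2$, and $\mathbf 1_{\{0\}}$ otherwise. The law $P_0$ is balanced. For any rule with tolerance $\tau_n\le e^{-cn}$, Lemma 1 gives
$$\mathbb E_{P_0}\hat\pi(1)\le e(n+2)e^{-cn}.$$

Fix $0<t<\rho(c)$. Then $\mathrm{KL}(P_t\|P_0)=C(t)<c$, so Lemma 3 gives $\mathbb E_{P_t}\hat\pi(1)\to0$ along any sequence of such rules. The point mass at $1$ has KL divergence $cn$. Under $P_t$, the distance to the frontier is therefore $t(1-\mathbb E_{P_t}\hat\pi(1))$, which tends to $t$. Let $t\uparrow\rho(c)$.

*Upper bound.* It suffices to construct a hack-free rule. Fix $\varepsilon\in(0,\frac12)$ and put
$$m=n-\lceil\sqrt n\rceil,\qquad J=\Big\lceil\frac{\log2}\varepsilon\Big\rceil,\qquad c'=\frac{c+2\varepsilon}{1-\varepsilon},\qquad\theta=\frac c{c'+\varepsilon}.$$
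Below, $n$ is large in terms of $c$ and $\varepsilon$ only.

**Step 1: Candidates within the budget.** For $j=0,\dots,J$, let $\pi^{(j)}$ be the damped tournament on $r_1,\dots,r_m$ with
$$s=j\varepsilon m,\qquad M=e^s,\qquad\gamma=\varepsilon.$$
By Lemma 2, it is hack-free, and on every input
$$\mathrm{KL}(\pi^{(j)}\|\pi_0)\le j\varepsilon m+\varepsilon^{-1}\log(1+\varepsilon m)\le(j\varepsilon+\varepsilon)n .$$
Let $\mathcal A$ be the polytope of probability vectors $\alpha$ on $\{0,\dots,J\}$ with $\sum_j\alpha_j\,j\varepsilon\le c'$. For $\alpha\in\mathcal A$, define
$$\sigma_\alpha=(1-\theta)\pi_0+\theta\sum_j\alpha_j\pi^{(j)} .$$
Each $\sigma_\alpha$ is hack-free. By convexity, its KL divergence is at most $\theta(c'+\varepsilon)n=cn$.

**Step 2: One candidate is near the frontier.** Fix an instance, and let $\nu$ attain $F(cn)$. Define
$$U_y=\{y':r^*(y')\ge r^*(y)\},\qquad\ell(y)=-\log\pi_0(U_y).$$
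The sets $U_y$ are nested and $y\in U_y$, so $\pi_0(\ell\ge x)\le e^{-x}$ for all $x\ge0$. It follows that $\pi_0[e^{(1-\varepsilon)\ell}]\le1/\varepsilon$. Donsker–Varadhan then gives
$$(1-\varepsilon)\,\nu[\ell]\le cn+\log(1/\varepsilon).$$
Let $j(y)=\min\{J,\lceil\ell(y)/(\varepsilon m)\rceil\}$, and let $\alpha$ be the law of $j(y)$ under $\nu$. For large $n$,
$$\sum_j\alpha_j\,j\varepsilon\le\varepsilon+\frac{cn+\log(1/\varepsilon)}{(1-\varepsilon)m}\le c',$$
so $\alpha\in\mathcal A$.

For every $y$, we claim that
$$\mathbb E\,\pi^{(j(y))}[r^*]\ge r^*(y)-\rho(j(y)\varepsilon)-\varepsilon.\tag{B.5}$$
If $j(y)=J$, this is trivial because $\rho(J\varepsilon)=1$. Otherwise, the policy $\pi_0(\cdot\mid U_y)$ has density at most $e^{j(y)\varepsilon m}$ with respect to $\pi_0$, and gold reward at least $r^*(y)$. Part 3 of Lemma 2 then gives (B.5).

Average (B.5) over $y\sim\nu$, using that $\rho$ is concave and nondecreasing. Mixing with $\pi_0$ costs at most $1-\theta$, so
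$$\mathbb E\,\sigma_\alpha[r^*]\ge F(cn)-\rho(c')-\varepsilon-(1-\theta).$$
The left side is affine in $\alpha$. Hence some vertex of $\mathcal A$ satisfies the same inequality.

**Step 3: Choosing the candidate.** The number $L$ of vertices of $\mathcal A$ depends only on $c$ and $\varepsilon$. Apply Lemma 4 to the corresponding candidates, with uniform $q$. The resulting rule is hack-free, and it respects the budget by convexity. Thus
$$G_n(cn,0)\le\rho(c')+\varepsilon+(1-\theta)+\rho\Big(\frac{\log L}{\lceil\sqrt n\rceil}\Big).$$
Let $n\to\infty$ and then $\varepsilon\to0$. The right side tends to $\rho(c)$. ∎

**Proof of Theorem 3, Part 2.**

*Lower bound.* Fix $0<v<u<1$ with $\mathrm{kl}(u\|v)<c$. Let $\pi_0$ be uniform on $L=\lfloor e^{cn}\rfloor$ responses, and consider any rule. When all rewards are independent Bernoulli$(v)$ variables, some response $y$ has $\mathbb E\,\hat\pi(y)\le1/L$.

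Change the rewards of that response alone to Bernoulli$(u)$. Lemma 3, with the other rewards treated as independent randomization, gives $\mathbb E\,\hat\pi(y)\to0$ in the new instance. Since $\log L\le cn$, we have $F(cn)=u$. The distance to the frontier therefore tends to $u-v$.

These values approach $V(c)$. Indeed, moving a maximizing pair slightly toward $(\frac12,\frac12)$ makes it interior and, by convexity, makes its divergence strictly smaller than $c$.

*Upper bound.* Let $m=n-\lceil\sqrt{n\log(2/\tau_n)}\rceil$. Then $m/n\to1$ and $\log(2/\tau_n)/(n-m)\to0$. Let $\sigma$ maximize $\pi[R_m]$ subject to $\mathrm{KL}(\pi\|\pi_0)\le cn$, breaking ties by least KL divergence. Put
$$u=\mathbb E\,\sigma[R_m],\qquad v=\mathbb E\,\sigma[r^*].$$
Comparison with a fixed policy attaining the frontier gives $u\ge F(cn)$.

For $t\ge0$, let $\Lambda_t(x)=\log(1-x+xe^t)$, which is concave in $x$. Since rewards lie in $[0,1]$, we have $\mathbb Ee^{tr_i(y)}\le e^{\Lambda_t(r^*(y))}$. Hence $f=m(tR_m-\Lambda_t(r^*))$ satisfies $\mathbb E\,\pi_0[e^f]\le1$. Donsker–Varadhan and Jensen's inequality give
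$$m\big(tu-\Lambda_t(v)\big)\le\mathbb E\,\sigma[f]\le cn.$$
If $u>v$, the supremum of $tu-\Lambda_t(v)$ over $t\ge0$ is $\mathrm{kl}(u\|v)$. In all cases, therefore,
$$F(cn)-v\le u-v\le V(cn/m).$$

Finally, apply Lemma 4 to $(\pi_0,\sigma)$ with $q=(1-\tau_n/2,\ \tau_n/2)$. The resulting rule respects the budget and has tolerance $\tau_n$. Its distance to the frontier is at most
$$V(cn/m)+\rho\Big(\frac{\log(2/\tau_n)}{n-m}\Big),$$
which tends to $V(c)$. ∎
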